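# Optimal Certificates of Rényi Differential Privacy for the Released Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the converse of privacy auditing: proving, from finitely many training runs, that the final model of DP-SGD leaks *less* than its accountant allows on a given pair of neighboring datasets. We give a dual to the Donsker–Varadhan (DV) representation. The Rényi divergence of the final model is a minimum over procedures that forge one alternative training history ending in the same model. Every such procedure yields a statistic in $[0,1]$, and hence an upper confidence bound that holds for arbitrary losses and unbounded privacy loss. Given a forger that achieves the claim with slack $\gamma$, certifying an improvement $g$ over the accountant at order $\alpha$ and confidence $1-\beta$ takes

$$O\!\left(\frac{e^{(\alpha-1)g}\log(1/\beta)}{\min\{1,(\alpha-1)\gamma\}^2}\right)$$

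runs, in any dimension. A minimax lower bound matches this up to a universal constant. We also give a Markov chain certificate that converges to the true leakage for every loss. For smooth non-convex training with many more than $\sqrt d$ records, where $d$ is the model dimension, we give a polynomial-time certificate that is asymptotically exact.

## 1 Introduction

The privacy of DP-SGD is usually computed with a Rényi differential privacy (RDP) accountant, which charges for every intermediate checkpoint [1, 18]. Often only the final model is released, and audits of that model report less leakage than the accountant does [5, 14, 20]. Either the attacks are weak or the model is more private than the accountant says. An audit gives only a lower bound, so it cannot decide between these explanations. This paper asks:

*Can finitely many training runs prove that no attack on the released model will do better than a stated level?*

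**The missing upper bound.** Kim, Varshney and Alabi [14] set out to verify RDP claims empirically, and develop lower confidence bounds from the DV representation. They observe that samples alone give no distribution-free upper bound. Their own upper bound [14, Appendix B.1] needs the likelihood ratio of the output to be both computable and bounded. For DP-SGD it is in general neither. The density of the final model is an integral over all training histories, and Gaussian noise has unbounded privacy loss.

**Our approach: forged training histories.** The adversary sees only the final model, but the party certifying privacy knows the algorithm and can evaluate gradients. It can therefore compute the likelihood of any complete history, including one that never occurred. We place the true history in a short list of histories that all end in the same model. The list reveals at least as much as the model, and its likelihood ratio is computable. We show that a list of length two can reveal exactly as much as the model. The accountant's bound then controls the tails that sampling cannot see.

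**Our contributions are as follows.**

(i) We prove an exact minimization formula for the Rényi divergence of the released model. One minimizer serves all orders (Theorem 3.1).

(ii) We derive upper confidence bounds that make no assumption on the loss, with a run count independent of the dimension (Theorem 3.2). They can be made arbitrarily tight for every loss (Theorem 3.4).

(iii) We show that the cost is minimax optimal jointly in the horizon, order, improvement, slack and confidence. We also prove that its exponential factor is necessary instance by instance (Theorem 3.5).

(iv) For smooth non-convex training we construct an efficient, asymptotically exact certificate and identify the leakage in closed form (Theorem 4.1).

Like an audit, a certificate concerns a specified pair of datasets. It is a per-instance guarantee [29], not a worst-case guarantee over all datasets.

### 1.1 Related Work

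Held-out critics and tests give lower confidence bounds on leakage without distributional assumptions [15, 17]. Two-sided guarantees from output samples need structure, such as a class that approximates the true likelihood ratio or its level sets [23, 24]; see also [13].

Analytical upper bounds for the last iterate use convexity or other global regularity [2, 3, 12], and for general losses there may be no amplification at all [4]. Data-dependent composition [26] still charges for every checkpoint. Monte Carlo accounting [28] gives statistical upper bounds and uses importance sampling, but needs a pair of distributions with a computable likelihood ratio. To our knowledge, no earlier method gives finite-sample upper bounds that are valid for every loss and can reach the true last-iterate divergence.

Several ingredients come from elsewhere. Couplings and randomness alignments are established tools in privacy proofs [6, 30]. Auxiliary variables give upward-biased divergence estimates [11, 22]. Forged training runs have been used to contest unlearning and membership claims [16, 25]. Theorem 3.1 applies the classical decomposition of a centered law into centered two-point laws [21]. The chain construction in Theorem 3.4 is the serial method of Besag and Clifford [7].

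## 2 Preliminaries and Background

### 2.1 Rényi Divergence

Fix $\alpha>1$. For $P\ll Q$, let $D_\alpha(P\|Q)=\frac1{\alpha-1}\log\mathbb E_Q[(dP/dQ)^\alpha]$. The DV representation [8] can be written as

$$e^{(\alpha-1)D_\alpha(P\|Q)}=\sup_{\varphi\ge0\text{ bounded}}\frac{(\mathbb E_P\varphi)^\alpha}{(\mathbb E_Q\varphi^{\alpha/(\alpha-1)})^{\alpha-1}}.\tag{1}$$

Each critic $\varphi$ gives a lower bound.

### 2.2 Private Training and Its Accountant

**Definition 2.1 (Accounted process).** Let $W=(W_1,\dots,W_T)$ be a Markov chain on standard Borel spaces, started at a fixed $w_0$. On two neighboring datasets it has laws $P$ and $Q$, with positive transition densities $p_t$ and $q_t$. The process is *accounted* if there are known numbers $\varepsilon_t$ such that, for all $w$,

$$z_t(w):=\int p_t(w'|w)^\alpha q_t(w'|w)^{1-\alpha}\,dw'\le e^{(\alpha-1)\varepsilon_t}.$$

The accountant reports $\bar\varepsilon=\sum_t\varepsilon_t$. Put $\bar Z=e^{(\alpha-1)\bar\varepsilon}$.

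Write $W=(X,Y)$, where $Y$ is the final model and $X$ is the hidden history. Let $p,q$ be the path densities and let $L=p/q$. The likelihood ratio of $Y$ is $L_Y=\mathbb E_Q[L\mid Y]$. Our target is

$$\varepsilon_Y=D_\alpha(P_Y\|Q_Y).$$

The other direction is handled by exchanging the datasets.

Full-batch DP-SGD, the setting of the experiments in [14], is a **Gaussian instance**:

$$W_t=F_t(W_{t-1})+h\big(b\,v_t(W_{t-1})+\xi_t\big),\qquad \xi_t\sim\mathcal N(0,I_d),\quad |v_t|\le s.\tag{2}$$

Here $b=1$ under $P$ and $b=0$ under $Q$. The map $F_t$ is the noiseless update from the common records and any regularizer. The vector $v_t$ is the canary's clipped update in units of the noise, and $1/s$ is the noise multiplier. Both maps may be arbitrary measurable functions. The accountant reports $\bar\varepsilon=\alpha Ts^2/2$.

Definition 2.1 also covers Poisson subsampling. Include the minibatch of common records in the hidden history, and take $\varepsilon_t$ from the sampled Gaussian accountant [19].

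A **tilted run** uses the transition densities $p_t^\alpha q_t^{1-\alpha}/z_t$. Call its law $\Pi$, and give it the weight

$$\omega=\bar Z^{-1}\prod_t z_t(W_{t-1})\in(0,1].$$

Multiplying the densities gives

$$\omega\,d\Pi=\bar Z^{-1}L^\alpha\,dQ.\tag{3}$$

For a Gaussian instance, a tilted run is (2) with $b=\alpha$, and $z_t=e^{\alpha(\alpha-1)|v_t|^2/2}$.

### 2.3 Hypothesis Testing

Certification reverses the null hypothesis of an audit. A certifier for the claim $\varepsilon$ is **$\beta$-sound** if it accepts every instance with $\varepsilon_Y>\varepsilon$ with probability at most $\beta$.

For Gaussian instances we count **queries**. A query at a chosen $(t,w)$ returns $F_t(w)$ and $v_t(w)$, and queries may be adaptive. Running the training, or evaluating $p$ and $q$ on one path, takes $T$ queries.

### 2.4 Certification Algorithm

**Definition 2.2 (Lineup).** A lineup is a random list $B=(w^1,\dots,w^k)$ of paths that contains $W$ and whose members all end in $Y$. It is generated from $W$ by the same rule under both datasets.

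Let $\lambda_j$ be the $Q$-probability, given $B$, that the true path is in position $j$. Then

$$L_B:=\mathbb E_Q[L\mid B]=\sum_j\lambda_jL(w^j),\qquad M_B:=\mathbb E_Q[L^\alpha\mid B]=\sum_j\lambda_jL(w^j)^\alpha.$$

The likelihood ratio of $B$ is $L_B$. Put $\varepsilon_B=D_\alpha(P_B\|Q_B)$. We use three lineups whose weights are computable.

* **Pair.** A *forger* is any conditional density $r(x'|x,y)$, such as an autoregressive model. Draw $X'\sim r(\cdot|X,Y)$, and list $(X,Y)$ and $(X',Y)$ in random order. By Bayes' rule, $\lambda_1\propto q(x^1,y)\,r(x^2|x^1,y)$, and symmetrically for $\lambda_2$.
* **Mirror.** Let $\Phi$ be a volume-preserving involution of path space that fixes $Y$. List $W$ and $\Phi(W)$ in random order. Then $\lambda_j\propto q(w^j)$.
* **Chain.** Take a Metropolis–Hastings kernel for $q(\cdot|Y)$, which needs only $q(x,Y)$. Put $X$ in a uniformly random position $I\in\{1,\dots,k\}$, and run the kernel independently outward in both directions. Under $Q$, reversibility makes the list a stationary chain independent of $I$. Hence $\lambda_j=1/k$.

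**Algorithm 1: Upper confidence bound for the released model**

*Input:* a lineup rule, a number of runs $n$, and a level $\beta$.

1. Make $n$ independent tilted runs and generate a lineup from each.
2. Score each run by $S=\omega L_B^\alpha/M_B$. Let $\bar S$ be the average score.
3. Set $U=\min\big\{1,\ \big(\sqrt{\bar S}+\sqrt{2\log(1/\beta)/n}\big)^2\big\}$.
4. Return $\widehat\varepsilon=\bar\varepsilon+\frac1{\alpha-1}\log U$.

The output never exceeds $\bar\varepsilon$. The lineup rule may be trained on separate runs, for example by minimizing the average score.

## 3 Theoretical Results

### 3.1 A Dual to the DV Representation

**Theorem 3.1 (Two histories suffice).** For every accounted process and every lineup, $\varepsilon_Y\le\varepsilon_B$. Moreover, there is a forger, independent of $\alpha$, whose pair satisfies $L_B=L_Y$ almost surely. Consequently,

$$e^{(\alpha-1)\varepsilon_Y}=\min_r\ \frac12\iiint(pr+p'r')^\alpha\,(qr+q'r')^{1-\alpha}\,dx\,dx'\,dy.\tag{4}$$

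Here $p=p(x,y)$, $q=q(x,y)$ and $r=r(x'|x,y)$, and a prime exchanges $x$ and $x'$. The integrand is zero where $r=r'=0$.

*Proof.* Since $B$ determines $Y$, we have $L_Y=\mathbb E_Q[L_B\mid Y]$. Jensen's inequality gives $\varepsilon_Y\le\varepsilon_B$.

Fix $y$ and put $\Delta(x)=L(x,y)-L_Y(y)$. This function has mean zero under $q(\cdot|y)$, so its positive and negative parts have a common mean $m(y)$. For $\Delta(x)\ne0$, define

$$r(x'|x,y)=\frac{q(x'|y)\,|\Delta(x')|}{m(y)}\,\mathbf 1\{\Delta(x)\Delta(x')<0\}.$$

For $\Delta(x)=0$, draw $x'$ from $q(\cdot|y)$ conditioned on $\{\Delta=0\}$. The paths for which these rules divide by zero form a null set, on which $r$ may be arbitrary.

In the first case, $\Delta(x^1)$ and $\Delta(x^2)$ have opposite signs, and $\lambda_1:\lambda_2=|\Delta(x^2)|:|\Delta(x^1)|$. Hence $\lambda_1\Delta(x^1)+\lambda_2\Delta(x^2)=0$. In the second case both terms vanish. Thus $L_B=L_Y$.

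Finally, a pair has density $\frac12(pr+p'r')$ under $P$ and $\frac12(qr+q'r')$ under $Q$. This gives (4). ∎

An adversary can therefore be told everything about the history except one bit, namely which of two candidates occurred, and learn no more about the dataset than the final model already reveals.

### 3.2 Rényi-DP Upper Bound Analysis

For $\gamma>0$, write $\kappa=\min\{1,(\alpha-1)\gamma\}$.

**Theorem 3.2 (Finite-sample certificate).** For every accounted process, lineup rule and $\beta\in(0,1)$, Algorithm 1 has the following properties.

(a) For every $n$, $\Pr[\varepsilon_Y\le\widehat\varepsilon]\ge1-\beta$.

(b) If $\varepsilon_B\le\varepsilon-\gamma$ and

$$n\ge\frac{52\,e^{(\alpha-1)(\bar\varepsilon-\varepsilon)}\log(1/\beta)}{\kappa^2},$$

then $\Pr[\widehat\varepsilon\le\varepsilon]\ge1-\beta$.

In particular, whenever $\varepsilon_Y\le\varepsilon-\gamma$, some forger certifies $\varepsilon$ with this many runs and one forged history per run.

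*Proof.* Conditional Jensen gives $L_B^\alpha\le M_B$, so $0\le S\le1$. By (3), and then by conditioning on $B$,

$$\theta:=\mathbb E_\Pi S=\frac1{\bar Z}\,\mathbb E_Q\!\left[L^\alpha\frac{L_B^\alpha}{M_B}\right]=\frac{\mathbb E_QL_B^\alpha}{\bar Z}=e^{-(\alpha-1)(\bar\varepsilon-\varepsilon_B)}.\tag{5}$$

Let $c=\sqrt{2\log(1/\beta)/n}$. By the Chernoff and Bernstein inequalities for $[0,1]$-valued variables [9], each of

$$\bar S\ge\theta-c\sqrt\theta,\qquad\bar S\le\theta+c\sqrt\theta+c^2/3$$

holds with probability at least $1-\beta$.

The first inequality implies $\sqrt\theta\le\sqrt{\bar S}+c$. This is immediate if $\sqrt\theta\le c$, and otherwise follows from $(\sqrt\theta-c)^2\le\theta-c\sqrt\theta$. Hence $\theta\le U$, and so $\varepsilon_Y\le\varepsilon_B\le\widehat\varepsilon$.

The second inequality implies $\sqrt U\le\sqrt\theta+2c$. Put $\theta_\varepsilon=e^{-(\alpha-1)(\bar\varepsilon-\varepsilon)}$. Under the hypotheses of (b),

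$$\sqrt{\theta_\varepsilon}-\sqrt\theta\ge(1-e^{-\kappa/2})\sqrt{\theta_\varepsilon}\ge(1-e^{-1/2})\,\kappa\sqrt{\theta_\varepsilon}\ge2c,$$

because $8/(1-e^{-1/2})^2<52$. Thus $U\le\theta_\varepsilon$. ∎

The same runs certify approximate DP. Fix $\varepsilon'\ge0$, and let $\delta_Y=\mathbb E_Q(L_Y-e^{\varepsilon'})_+$. Define $\delta_B$ in the same way. The standard conversion of the accountant's bound [10] is

$$\bar\delta=\frac{(\alpha-1)^{\alpha-1}}{\alpha^\alpha}\,e^{(\alpha-1)(\bar\varepsilon-\varepsilon')}.$$

**Corollary 3.3 (Approximate DP).** Replace the score in Algorithm 1 by $\omega\bar Z(L_B-e^{\varepsilon'})_+/(\bar\delta M_B)$. Then $\delta_Y\le\bar\delta U$ with probability at least $1-\beta$. If $\delta_B\le\delta/2$ and $n\ge94(\bar\delta/\delta)\log(1/\beta)$, then $\bar\delta U\le\delta$ with probability at least $1-\beta$.

*Proof.* Maximizing over $t$ shows that $(t-e^{\varepsilon'})_+\le(\bar\delta/\bar Z)\,t^\alpha$, so the new score lies in $[0,1]$. As in (5), its mean is $\delta_B/\bar\delta$, and $\delta_B\ge\delta_Y$ by Jensen's inequality. Repeat the preceding proof, using $8/(1-2^{-1/2})^2<94$. ∎

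The cost depends on the ratio $\bar\delta/\delta$, so $\delta$ itself can be arbitrarily small.

### 3.3 A Certificate That Needs No Forger

The forger in Theorem 3.1 depends on the unknown $L_Y$. The chain lineup can always be run as it stands.

**Theorem 3.4 (Consistency for every loss).** Let $B_k$ be the chain lineup of length $k$, with any everywhere positive proposal density. For every accounted process, $\varepsilon_{B_k}\to\varepsilon_Y$ as $k\to\infty$.

*Proof.* Fix $y$. The target and proposal densities are positive. Hence, from every point, the kernel reaches every set of positive target measure in one step with positive probability. The stationary chain is therefore ergodic [27].

Under $Q$, realize all the lists $B_k$ as initial segments of one stationary chain. Birkhoff's theorem gives $L_{B_k}=\frac1k\sum_jL(w^j)\to L_Y$ almost surely. Also, $L_{B_k}^\alpha\le\frac1k\sum_jL(w^j)^\alpha$. These averages of identically distributed integrable variables are uniformly integrable. Hence $\mathbb E_QL_{B_k}^\alpha\to\mathbb E_QL_Y^\alpha$. ∎

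Theorem 3.2(a) holds for every $k$, so poor mixing makes the certificate loose without making it invalid. Combining it with a held-out DV lower bound [15] gives a two-sided confidence interval for $\varepsilon_Y$. By (1) and Theorem 3.4, a suitable critic and sufficiently large $k$ and $n$ make this interval arbitrarily narrow, for every loss.

### 3.4 Matching Lower Bounds

With a pair or a mirror, Algorithm 1 makes at most $2Tn$ queries. The following theorem shows that this is optimal.

**Theorem 3.5 (Optimality; proved in Appendix A.1).** Consider Gaussian instances with $T\ge3$ and $d\ge2$. Let $\beta\le1/10$ and $2\le e^{(\alpha-1)\varepsilon}\le\bar Z/2$.

(a) *Minimax bound.* For every $\gamma\in(0,\varepsilon)$ there is a mirror with the following property. Suppose a $\beta$-sound certifier makes at most $N$ queries. Suppose also that it accepts, with probability at least $1-\beta$, every instance on which this mirror has $\varepsilon_B\le\varepsilon-\gamma$. Then

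$$N\ge\frac{T-2}{40}\cdot\frac{e^{(\alpha-1)(\bar\varepsilon-\varepsilon)}\log(1/\beta)}{\kappa^2}.$$

(b) *Instance-wise bound.* Fix any instance with $|v_1(w_0)|=s$. If a $\beta$-sound certifier makes at most $N$ queries and accepts this instance with probability at least $1/2$, then

$$N\ge\tfrac12\,e^{(\alpha-1)(\bar\varepsilon-\varepsilon)}\log\tfrac1{2\beta}.$$

This holds even if the certifier was designed for that instance.

The guarantee in Theorem 3.2(b) is relative to a lineup, just as the guarantee of a DV audit is relative to a critic. Some dependence of this kind is necessary.

**Proposition 3.6 (No uniform budget; proved in Appendix A.2).** Let $T\ge2$ and $\varepsilon<(1-1/T)\bar\varepsilon$. Take any $\beta$-sound certifier with a finite query budget, and any $\gamma>0$. There is a Gaussian instance with $\varepsilon_Y\le\gamma$ that it accepts with probability at most $\beta+\gamma$.

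## 4 Application to Smooth Non-Convex Training

We now give a regime in which a nearly optimal lineup can be computed efficiently.

### 4.1 Setting

Fix $\alpha$, $K$ and $\mu$. Consider a sequence of Gaussian instances with $s=\mu/\sqrt T$, in which $d$ and $T\ge2$ may grow. Assume that $F_t$ and $v_t$ are continuously differentiable, and that

$$\|DF_t-I\|\le\frac KT,\qquad\operatorname{Lip}(DF_t)\le\frac KT,\qquad\|Dv_t\|\le\frac K{\sqrt T},\qquad\rho:=h\sqrt{dT}\to0.\tag{6}$$

No convexity is assumed. Suppose gradients are clipped at $C$ and averaged over a dataset $D$, with learning rate $\eta$. Then $\rho=\eta TC\sqrt d/(\mu|D|)$. For bounded $\eta TC$, the last condition holds when $|D|\gg\sqrt d$.

### 4.2 Crafting the Mirror

Let $\bar w_t=F_t(\bar w_{t-1})$ be the noiseless trajectory from $w_0$. Put

$$A_t=DF_t(\bar w_{t-1}),\qquad\bar v_t=v_t(\bar w_{t-1}),\qquad J_t=A_T\cdots A_{t+1},\qquad J_T=I.$$

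On $\mathbb R^{dT}$, define $(\mathcal Aa)_t=a_t-A_ta_{t-1}$ with $a_0=0$, and $Jg=\sum_tJ_tg_t$. The operator $\mathcal A$ is invertible, and $(\mathcal A^{-1}g)_T=Jg$.

Decompose $\bar v=v^\perp+\nu u$, where $v^\perp\perp\ker J$, the vector $u\in\ker J$ has unit length, and $\nu\ge0$. Then

$$\mu_Y^2:=|v^\perp|^2=\Big(\sum_tJ_t\bar v_t\Big)^{\!\top}\Big(\sum_tJ_tJ_t^\top\Big)^{-1}\Big(\sum_tJ_t\bar v_t\Big).$$

Set $a=\mathcal A^{-1}u$ and $\ell(w)=\langle u,\mathcal A(w-\bar w)\rangle/h$. Make one pilot run $W^\circ\sim Q$ with noise $\xi^\circ$, and set $c=\ell(W^\circ)-\langle u,\xi^\circ\rangle$. Define

$$\Phi(w)=w+h\,\tau(w)\,a,\qquad\tau(w)=\nu+2c-2\ell(w).\tag{7}$$

Since $\ell(w+h\tau a)=\ell(w)+\tau$, we have $\tau(\Phi w)=-\tau(w)$. So $\Phi$ is an affine involution and preserves volume. It fixes $Y$ because $a_T=Ju=0$. Given the Jacobians $A_t$, it is computable in time polynomial in $d$ and $T$.

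### 4.3 Result

**Theorem 4.1 (An efficient, asymptotically exact certificate; proved in Appendix A.3).** Under (6), the mirror (7) satisfies

$$\varepsilon_Y-\frac{\alpha\mu_Y^2}2\to0\qquad\text{and}\qquad\varepsilon_B-\varepsilon_Y\to0.$$

The second limit is in probability over the pilot run.

### 4.4 Discussion

In this regime, a claim with any fixed slack is eventually certified by an explicit procedure, with the run count of Theorem 3.2. Assumption (6) is used only for tightness. If it fails, for example because hard clipping creates kinks, the certificate remains valid.

The formula also shows when a black-box audit can match the accountant. We have $\mu_Y=\mu$ exactly when every $|\bar v_t|=s$ and $\bar v_t=J_t^\top\psi$ for a single vector $\psi$. This holds if the common records contribute no curvature and the canary's gradient is constant and clipped. That is consistent with the gains from pretrained initializations reported in [5, 14].

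## 5 Conclusion

The Rényi leakage of a released model can be bounded from above as well as from below. Critics give lower bounds and forged histories give upper bounds, and both families approach the true value for every loss. Checking a forger takes a dimension-free number of runs, and that number is minimax optimal.

The certificate applies to the algorithm as specified, so it does not replace audits that look for faulty noise generation. We have not run experiments, and it remains to be seen how well forgers can be trained for large networks. Another open problem is to certify all possible canaries at once.

## References

[1] M. Abadi et al. Deep learning with differential privacy. CCS, 2016.

[2] J. Altschuler and S. Chewi. Shifted composition I: Harnack and reverse transport inequalities. arXiv:2311.14520.

[3] J. Altschuler and K. Talwar. Privacy of noisy stochastic gradient descent: More iterations without more privacy loss. NeurIPS, 2022.

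[4] M. S. M. S. Annamalai. It's our loss: No privacy amplification for hidden state DP-SGD with non-convex loss. AISec, 2024.

[5] M. S. M. S. Annamalai and E. De Cristofaro. Nearly tight black-box auditing of differentially private machine learning. NeurIPS, 2024.

[6] G. Barthe, T. Espitau, J. Hsu, T. Sato and P.-Y. Strub. ⋆-liftings for differential privacy. ICALP, 2017.

[7] J. Besag and P. Clifford. Generalized Monte Carlo significance tests. Biometrika, 1989.

[8] J. Birrell, P. Dupuis, M. Katsoulakis, L. Rey-Bellet and J. Wang. Variational representations and neural network estimation of Rényi divergences. SIAM J. Math. Data Sci., 2021.

[9] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford, 2013.

[10] C. Canonne, G. Kamath and T. Steinke. The discrete Gaussian for differential privacy. NeurIPS, 2020.

[11] M. Cusumano-Towner and V. Mansinghka. AIDE: An algorithm for measuring the accuracy of probabilistic inference algorithms. NeurIPS, 2017.

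[12] V. Feldman, I. Mironov, K. Talwar and A. Thakurta. Privacy amplification by iteration. FOCS, 2018.

[13] A. Gilbert and A. McMillan. Property testing for differential privacy. Allerton, 2018.

[14] B. D. Kim, L. R. Varshney and D. Alabi. Optimal guarantees for auditing Rényi differentially private machine learning. arXiv:2605.21938.

[15] W. Kong, A. Muñoz Medina, M. Ribero and U. Syed. DP-Auditorium: A large scale library for auditing differential privacy. arXiv:2307.05608.

[16] Z. Kong, A. Roy Chowdhury and K. Chaudhuri. Can membership inferencing be refuted? Preprint, 2023.

[17] A. Koskela. f-differential privacy auditing without distributional assumptions. arXiv:2612.15603.

[18] I. Mironov. Rényi differential privacy. CSF, 2017.

[19] I. Mironov, K. Talwar and L. Zhang. Rényi differential privacy of the sampled Gaussian mechanism. arXiv:1908.10530.

[20] S. Modi, S. Balaji, Y. Zhu, G. Kamath and K. Tian. Revisiting the provable-auditable privacy gap of DP-SGD. arXiv:2608.28934.

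[21] I. Pinelis. Optimal two-value zero-mean disintegration of zero-mean random variables. Electron. J. Probab., 2009.

[22] P. Rubenstein, O. Bousquet, J. Djolonga, C. Riquelme and I. Tolstikhin. Practical and consistent estimation of f-divergences. NeurIPS, 2019.

[23] K. Shi, Q. Wang and C. Ma. When are trade-off functions testable from finite samples? arXiv:2605.10774.

[24] S. Sreekumar and K. Kato. Deviation inequalities for Rényi divergence estimators via variational expression. arXiv:2508.09382.

[25] A. Thudi, H. Jia, I. Shumailov and N. Papernot. On the necessity of auditable algorithmic definitions for machine unlearning. USENIX Security, 2022.

[26] A. Thudi, H. Jia, C. Meehan, I. Shumailov and N. Papernot. Gradients look alike: Sensitivity is often overestimated in DP-SGD. USENIX Security, 2024.

[27] L. Tierney. Markov chains for exploring posterior distributions. Ann. Statist., 1994.

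[28] J. T. Wang, S. Mahloujifar, T. Wu, R. Jia and P. Mittal. A randomized approach to tight privacy accounting. NeurIPS, 2023.

[29] Y.-X. Wang. Per-instance differential privacy. J. Privacy and Confidentiality, 2019.

[30] D. Zhang and D. Kifer. LightDP: Towards automating differential privacy proofs. POPL, 2017.

## A Omitted Proofs

### A.1 Proof of Theorem 3.5

Both parts hide a rare branch on which the final model retains everything the accountant charges for. Partition $\mathbb R^d$ into thin slabs of equal width along one coordinate. A *random set of density $\pi$* contains each slab independently with probability $\pi$.

**Lemma A.1.** Let the sets $\mathcal S_t$, $t\ge2$, be independent random sets of density $\pi$. Suppose step $t$ of a Gaussian instance uses them only to check whether $W_{t-1}\in\mathcal S_t$. For bounded $\varphi$, put $m=\mathbb E[\varphi(W)\mid(\mathcal S_t)]$. Then $\mathbb Em$ is the expectation of $\varphi$ when each check is replaced by a fresh coin of bias $\pi$. Moreover, $\operatorname{Var}m\to0$ as the slab width tends to zero.

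*Proof.* One run checks each set at most once, which proves the first claim.

The quantity $\mathbb Em^2$ involves two runs that share the sets, while $(\mathbb Em)^2$ involves two runs with independent sets. These experiments can be coupled to agree unless the two runs occupy the same slab at some step. Because each step adds fresh Gaussian noise, this has probability at most $T$ times the slab width divided by $h\sqrt{2\pi_0}$, where $\pi_0=3.14\ldots$. ∎

Write $R=e^{(\alpha-1)\varepsilon}$.

**Part (a).** Translate and rescale so that $w_0=0$ and $h=1$. We use two coordinates $(x,g)$, with slabs taken along $g$. Any other coordinates are pure noise.

*Step 1: The instances.* Fix a large $z$. For $t<T$, let $v_t=(s,0)$ and $F_t(x,g)=(x,G_t(g))$. Here $G_1=0$, and for $2\le t<T$,

$$G_t(g)=z\,\mathbf 1\{g>z/2\text{ or }g\in\mathcal S_t\}.$$

At the last step, set $F_T=(x,z)$ and $v_T=(s,0)$ if $g>z/2$. Otherwise set $F_T=v_T=0$.

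Let $E=\{g_{T-1}>z/2\}$. Given the sets, $E$ is independent of the noise in the first coordinate. Its probability $\vartheta$ is the same under $P$ and $Q$. By Lemma A.1, as the slab width tends to zero, $\vartheta$ converges in probability to a constant. That constant tends to $1-(1-\pi)^{T-2}$ as $z\to\infty$.

*Step 2: One mirror for all the instances.* On $E$, let $\Phi$ be the identity. Off $E$, let it replace $x_t$ by $ts-x_t$ for every $t<T$. This is a volume-preserving involution that fixes $Y$ and does not depend on the sets.

Off $E$, the map exchanges $p$ and $q$, so $L_B=1$. On $E$, we have $L_B=L$. Therefore

$$e^{(\alpha-1)\varepsilon_B}=1-\vartheta+\vartheta\bar Z.\tag{8}$$

*Step 3: The true leakage.* The law of $Y$ is

$$\vartheta\,\mathcal N(bTs,T)\otimes\mathcal N(z,1)+(1-\vartheta)\,\mathcal N(0,I_2).$$

Split the plane at $g=z/2$, translate the upper part by $-z$, and apply Fatou's lemma to each part. For every $\vartheta_1\in(0,1)$, this gives

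$$\liminf_{z\to\infty,\ \vartheta\to\vartheta_1}e^{(\alpha-1)\varepsilon_Y}\ge1-\vartheta_1+\vartheta_1\bar Z.\tag{9}$$

*Step 4: Two densities.* Put

$$\vartheta_+=\frac{R-1}{\bar Z-1},\qquad\vartheta_-=\frac{Re^{-(\alpha-1)\gamma}-1}{\bar Z-1}>0.$$

The hypotheses give $\vartheta_+\le R/\bar Z\le1/2$ and $\vartheta_+-\vartheta_-\le2\kappa\vartheta_+$.

Let $\lambda_\pm=-\log(1-\vartheta_\pm)/(T-2)$ and $\pi_\pm=1-e^{-\lambda_\pm}$. A coin of bias $\pi_\pm$ is a function of a Poisson variable with mean $\lambda_\pm$. Writing $\mathrm{kl}$ for the binary relative entropy, data processing gives

$$\mathrm{kl}(\pi_-\|\pi_+)\le\frac{(\lambda_+-\lambda_-)^2}{\lambda_+}\le\frac{4(\vartheta_+-\vartheta_-)^2}{(T-2)\vartheta_+}\le\frac{16\kappa^2R}{(T-2)\bar Z}.$$

Decrease $\pi_-$ and increase $\pi_+$ slightly, so that this bound holds with $20$ in place of $16$. Then fix $z$ large. By (8) and (9), the following hold with probability tending to one as the slab width shrinks:

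* density $\pi_-$ gives $\varepsilon_B\le\varepsilon-\gamma$;
* density $\pi_+$ gives $\varepsilon_Y>\varepsilon$.

The choice of $z$, and hence of the mirror, does not depend on the certifier.

*Step 5: Reduction to testing a coin.* The certifier accepts with probability at least $1-\beta-o(1)$ under $\pi_-$, and at most $\beta+o(1)$ under $\pi_+$. A query depends on at most one membership bit, so the certifier can be simulated from $N$ independent coins. Data processing yields

$$N\,\mathrm{kl}(\pi_-\|\pi_+)\ge\mathrm{kl}(1-\beta\|\beta)\ge\tfrac12\log(1/\beta).$$

Combining this with Step 4 proves (a).

**Part (b).** Fix $\pi\in(R/\bar Z,1)$, a random set $\mathcal S$ of density $\pi$, and a distant point $z\in\mathbb R^d$. Put $e=v_1(w_0)$. Modify the given instance in two places:

* for $w\in\mathcal S$, set $F_2(w)=w+z$ and $v_2(w)=e$;
* for $t\ge3$ and $|w-z|\le|z|/2$, set $F_t(w)=w$ and $v_t(w)=e$.

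Let $\Gamma_b=\mathcal N(F_1(w_0)+hbTe,\ h^2TI)$. Since $|e|=s$, we have $D_\alpha(\Gamma_1\|\Gamma_0)=\bar\varepsilon$. Truncating $(d\Gamma_1/d\Gamma_0)^{\alpha-1}$ gives a continuous, compactly supported $\varphi\ge0$ whose ratio in (1), for this pair, exceeds $R/\pi$.

Let the slab width tend to zero, and then let $|z|\to\infty$. A diverted run stays in the ball around $z$ with probability tending to one. An undiverted run enters that ball with probability tending to zero. By Lemma A.1,

$$\mathbb E_P\varphi(Y-z)\to\pi\,\mathbb E_{\Gamma_1}\varphi,\qquad\mathbb E_Q\varphi(Y-z)^{\frac\alpha{\alpha-1}}\to\pi\,\mathbb E_{\Gamma_0}\varphi^{\frac\alpha{\alpha-1}}$$

in probability. The ratio in (1) is thus multiplied by $\pi$. So the modified instance has $\varepsilon_Y>\varepsilon$ with probability tending to one.

Now run the certifier on the original instance. Given that execution, all its queries miss $\mathcal S$ with probability at least $(1-\pi)^N$. They also miss the ball with probability tending to one. When they miss both, the execution on the modified instance is identical. Soundness therefore gives $(1-\pi)^N/2\le\beta$. Let $\pi\downarrow R/\bar Z$, and use $-\log(1-t)\le2t$ for $t\le1/2$. ∎

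### A.2 Proof of Proposition 3.6

We use a standard collision argument in one coordinate, with $h=1$. For $t<T$, take $F_t(w)=w$ and $v_t=s$. The divergence of $W_{T-1}$ is then $(1-1/T)\bar\varepsilon>\varepsilon$.

Partition $\mathbb R$ into finitely many intervals. Set $v_T=0$ and $F_T(w)=zH(w)$, where $H$ is constant on each interval. Compare two random choices of $H$.

1. The values of $H$ are independent and uniform on $\{1,\dots,M'\}$.
2. $H=H_2\circ H_1$. Here $H_1$ is a uniformly random map from the intervals to $\{1,\dots,M\}$, and $H_2$ is a uniformly random map from $\{1,\dots,M\}$ to $\{1,\dots,M'\}$.

With $N$ queries, the two experiments can be coupled to agree unless two distinct queried intervals collide under $H_1$. This has probability at most $N^2/M$. Choose the parameters in the following order.

First, choose $M$ so that $N^2/M$ is small.

Second, refine the partition until the interval containing $W_{T-1}$ has divergence above $\varepsilon$, and every interval has tiny mass under both laws. By Chebyshev's inequality, for most $H_1$ both laws of $H_1(W_{T-1})$ are nearly uniform on $\{1,\dots,M\}$. Post-processing then gives $\varepsilon_Y\le\gamma$ for most instances of the second kind.

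Third, choose $M'$ so that most maps $H$ of the first kind are injective on the intervals.

Finally, choose $z$ so that every injective $H$ has $\varepsilon_Y>\varepsilon$. This is possible because there are finitely many such maps, rounding $Y/z$ recovers $H(W_{T-1})$ with probability tending to one, and $D_\alpha$ is lower semicontinuous.

Each exceptional probability can be made arbitrarily small. Soundness bounds the acceptance probability in the first experiment by $\beta+o(1)$, and hence in the second as well. Averaging gives the required instance. ∎

### A.3 Proof of Theorem 4.1

We work under $Q$, jointly with the independent pilot run. The symbol $o_P(1)$ denotes convergence to zero in probability. Constants $C$ depend only on $K$. Put $G=\langle u,\xi\rangle$ and $H=\langle v^\perp,\xi\rangle$.

*Step 1: The path stays close to $\bar w$.* Let $\Delta=\max_t|W_t-\bar w_t|$. Since $F_t-\mathrm{id}$ is $K/T$-Lipschitz, Grönwall's inequality gives

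$$\Delta\le e^Kh\max_t\Big|\sum_{j\le t}\xi_j\Big|.$$

Doob's inequality then gives $\mathbb E\Delta^2\le C\rho^2$.

*Step 2: Linearization in a fixed direction.* Let $\mathcal A_W$ be $\mathcal A$ with each $A_t$ replaced by $DF_t(W_{t-1})$. For a unit vector $g$, every block of $\mathcal A^{-1}g$ and of $\mathcal A_W^{-1}g$ has norm at most $e^K\sum_t|g_t|\le e^K\sqrt T$.

The remainder $\mathcal R(\xi)=\mathcal A(W-\bar w)/h-\xi$ has Jacobian $(\mathcal A-\mathcal A_W)\mathcal A_W^{-1}$. Its operator norm is at most

$$\sqrt T\cdot\frac{K\Delta}T\cdot e^K\sqrt T=C\Delta.$$

The Gaussian Poincaré inequality, $\operatorname{Var}f\le\mathbb E|\nabla f|^2$ [9], gives $\operatorname{Var}\langle g,\mathcal R\rangle\le C\rho^2|g|^2$ for every fixed $g$.

Taking $g=u$ gives

$$\ell(W)-c=G+\langle u,\mathcal R(\xi)-\mathcal R(\xi^\circ)\rangle=G+o_P(1).$$

Hence $\tau(W)=\nu-2G+o_P(1)$.

Next take $g=v^\perp$, which equals $J^\top\psi$ for some $\psi$. Then

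$$H=\langle\psi,Y-\bar w_T\rangle/h-\mathbb E\langle v^\perp,\mathcal R\rangle+o_P(1).\tag{10}$$

So $H$ is a function of $Y$ up to $o_P(1)$.

*Step 3: Shifting the path.* For a real number $\tau$, consider the path $W+h\tau a$. Write its noise under $Q$ as $\xi+\tau u+e(\tau)$, and its canary vector as $\bar v+\tilde e(\tau)$. Then $e(0)=0$, and

$$e_t'(\tau)=\big(A_t-DF_t(W_{t-1}+h\tau a_{t-1})\big)a_{t-1},\qquad\tilde e_t(\tau)=v_t(W_{t-1}+h\tau a_{t-1})-\bar v_t.$$

Since $|a_t|\le e^K\sqrt T$ and $h|a_t|\le C\rho$, assumption (6) gives

$$|e'(\tau)|\le C(\Delta+\rho|\tau|),\qquad|\tilde e(0)|\le C\Delta,\qquad|\tilde e'(\tau)|\le C\rho.$$

For fixed $\tau$, block $t$ of each of these three vectors depends only on $W_{t-1}$. Any vector $V$ with this property satisfies $\mathbb E\langle\xi,V\rangle^2=\mathbb E|V|^2$, by orthogonality of martingale differences. Integrating the derivatives over $\tau$ shows that, for every fixed $M$,

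$$\mathbb E\sup_{|\tau|\le M}\Big(|e|+|\tilde e|+|\langle\xi,e\rangle|+|\langle\xi,\tilde e\rangle|\Big)\to0.$$

A path with noise $\zeta$ and canary vector $v$ has $q\propto e^{-|\zeta|^2/2}$ and $L=e^{\langle\zeta,v\rangle-|v|^2/2}$. Therefore, uniformly over $|\tau|\le M$,

$$\log\frac{q(W+h\tau a)}{q(W)}=-\tau G-\frac{\tau^2}2+o_P(1),$$

$$\log L(W+h\tau a)=H+\nu(G+\tau)-\frac{\mu_Y^2+\nu^2}2+o_P(1).$$

*Step 4: The mirror removes $G$.* Put $L_0=e^{H-\mu_Y^2/2}$ and $\Lambda=e^{\nu G-\nu^2/2}$. The variable $\tau(W)$ is bounded in probability, so we may substitute it into Step 3. Up to factors $e^{o_P(1)}$,

$$L(W)=\Lambda L_0,\qquad L(\Phi W)=\frac{L_0}\Lambda,\qquad\frac{q(\Phi W)}{q(W)}=\Lambda.$$

Consequently,

$$L_B=\frac{\Lambda L_0+\Lambda\cdot L_0/\Lambda}{1+\Lambda}\,e^{o_P(1)}=L_0\,e^{o_P(1)}.$$

Both $\mathbb EL_0^{2\alpha}$ and $\mathbb EL_B^{2\alpha}\le\mathbb EL^{2\alpha}$ are at most $e^{\alpha(2\alpha-1)\mu^2}$. Uniform integrability gives $\|L_B-L_0\|_\alpha\to0$.

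*Step 5: The final model reveals the rest.* By (10), there is a function $\varphi(Y)$ equal to $L_0e^{o_P(1)}$. For each fixed $M$, it follows that $\|\varphi\wedge M-L_0\wedge M\|_\alpha\to0$. Also, $\|L_0-L_0\wedge M\|_\alpha\to0$ as $M\to\infty$, uniformly along the sequence. So the $L^\alpha$ distance from $L_0$ to the functions of $Y$ tends to zero.

Conditional expectation is a contraction, so $\|\mathbb E[L_0\mid Y]-L_0\|_\alpha\to0$. Since $L_Y=\mathbb E[L_B\mid Y]$, Step 4 now gives $\|L_Y-L_0\|_\alpha\to0$.

Finally, $\mathbb EL_0^\alpha=e^{\alpha(\alpha-1)\mu_Y^2/2}$, which proves the first limit. By Step 4 and Markov's inequality, the conditional $L^\alpha$ norm of $L_B-L_0$ given the pilot run tends to zero in probability. This proves the second limit. ∎
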